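# Modulation Classification over Unknown Multipath Channels: Polynomial-Time Sample Exponents and Matching Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic modulation classification (AMC) must often work without channel knowledge. We study how many samples it needs when the channel is an unknown $L$-tap filter whose gain is bounded above and below. We assume i.i.d. symbols, symbol-rate sampling, fixed SNR and known noise variance. The two constellations may be any finite, sign-symmetric, proper pair that are not rotations of each other. Exhaustive search succeeds with $\tilde O(L)$ samples. We give a polynomial-time classifier that succeeds with $\tilde O(L^{\alpha})$ samples, where
$$\alpha=\frac m2-\frac1v .$$
Here $m$ is the lowest order above two at which either constellation has a nonzero cumulant, and $v\le\infty$ is the lowest degree of a rotation invariant of the order-$m$ cumulants that separates the pair. Whenever $\alpha>1$, this exponent is optimal for low-degree polynomials: under a distribution of nearly all-pass channels, polynomials of degree $L^{c\varepsilon}$ in $L^{\alpha-\varepsilon}$ samples have vanishing correlation with the label. The exponent is $1$ for QPSK versus 16-QAM, $3/2$ for QPSK versus 8-PSK, and $2$ for 8-PSK versus 16-PSK. It is unbounded over shaped constellations.

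## I. Introduction

A receiver that monitors spectrum has to recognize a modulation before it can use pilots or decisions to learn the channel. Akram, Chen and Vikalo [1] approach this task by training an encoder, across federated clients, to give similar embeddings to crops of one I/Q sequence. They prove that separable features remain separable at high SNR, but they assume the separability. Their signal model has one channel tap, while their dilated encoder is designed to capture long temporal dependence. This raises a basic question: when the channel has long memory, how long must a sequence be before computable features can separate the modulations?

The same question underlies the classical division of AMC into likelihood-based and feature-based methods [2]. Likelihood tests are optimal but expensive when many parameters are unknown. Cumulant features are cheap [3] and have been adapted to multipath by first estimating the channel [4]. Higher-order statistics identify the channel in principle [5], [6], and efficient deconvolution is available for sparse inputs [7]. These results do not determine how the sample cost of classification grows with channel length, or whether cheap methods must pay more than likelihood tests.

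The closest quantitative results concern independent component analysis. Auddy and Yuan [8] show that estimating an unstructured mixing matrix takes a number of observations that is linear in the dimension without computational limits, and essentially quadratic for low-degree polynomials. Ricci, Bardone and Goldt [9] analyze particular algorithms. In AMC the mixing is a convolution, both hypotheses are non-Gaussian, and the channel need not be recovered. The threshold turns out to depend on the invariant theory of the two constellations.

Under the assumptions of Section II, our contributions are as follows.

- **A polynomial-time classifier.** We classify every admissible pair from $\tilde O(L^\alpha)$ samples, uniformly over well-conditioned channels (Theorem 1).
- **A statistical benchmark.** With unrestricted computation, $\tilde O(L)$ samples suffice for every admissible pair (Theorem 2).
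- **A matching lower bound.** For $\alpha>1$ and a suitable channel distribution, the best correlation of a low-degree polynomial with the label passes from $0$ to $1$ at the exponent $\alpha$ (Theorem 3).
- **A limit on separability.** Below that threshold, no low-degree encoder has a nonvanishing normalized average margin, however it was pretrained (Corollary 1).

We build on several existing ideas. The lower bound starts from the cumulant inequality of Schramm and Wein [10]. Their approach was extended to tests between two planted models in [11], and combined with the law of total cumulance [12] in [13]. Invariants and tensor networks are established tools for inference under group actions [14]–[16]. Our cumulant estimator uses Good's roots-of-unity formula [17], and the exhaustive search follows the cumulant-maximization principle of [6]. To our knowledge, the exponent $\alpha$ and its matching bounds are new.

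Low-degree lower bounds are standard evidence of computational hardness, but they do not rule out every efficient algorithm [10], [18]. We claim no such unconditional result.

Section II gives the model and the classifier. Section III states the guarantees, Section IV evaluates the exponent, and Section V concludes. Proofs are in the appendix.

## II. Blind AMC from Crops of One Sequence

### A. Signal model

The receiver observes
$$r[n]=\sqrt\gamma\sum_{l=0}^{L-1}h_l\,s[n-l]+w[n],\qquad 0\le n<N, \tag{1}$$
where $N\ge L$, the SNR $\gamma>0$ is fixed, and the noise is i.i.d. $\mathcal{CN}(0,1)$.

**Assumption 1.** The symbols are i.i.d. from $\mathcal S_y$, where $y\in\{+1,-1\}$ is the label. Each constellation $\mathcal S_\pm$ is a finitely supported distribution on $\mathbb C$ that has unit power, is invariant under $s\mapsto-s$, and is proper: $\mathbb Es^2=0$. Neither is a rotation of the other.

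**Assumption 2.** For a fixed $\Lambda>1$, the channel lies in the set $\mathcal H_L$ of filters whose response $H(\nu)=\sum_l h_le^{-2\pi jl\nu}$ satisfies $\Lambda^{-1}\le|H(\nu)|\le\Lambda$ for all $\nu$.

All limits are taken as $L\to\infty$. Constants $c,C$ may depend on $\mathcal S_\pm$, $\gamma$ and $\Lambda$. A classifier *succeeds* if its error probability tends to zero uniformly over $y$ and $h\in\mathcal H_L$. We write $z^{+}=z$ and $z^{-}=\bar z$ when applying signs to complex arguments, and $\operatorname{avg}$ for an average over a finite set.

### B. Separating invariants

Let $c_{pq}$ be the joint cumulant of $p$ copies of $s$ and $q$ copies of $\bar s$. Its order is $p+q$. Cumulants of odd order vanish, $c_{11}=1$ and $c_{20}=0$. Let $m\ge4$ be the lowest order above two at which either constellation has a nonzero cumulant.

A monomial $\prod_i c_{p_iq_i}$ in cumulants of order at least four is *invariant* if $\sum_ip_i=\sum_iq_i$. Its value is then unchanged by rotating the constellation. It is *separating* if it is invariant and has different values under $\mathcal S_+$ and $\mathcal S_-$.

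Let $v$ be the least number of factors in a separating monomial whose factors all have order $m$, with $v=\infty$ if there is none. Define
$$\alpha=m/2-1/v\ \ge 1. \tag{2}$$

**Lemma 1.** *A separating monomial exists. Every separating monomial with $n$ factors and total order $d$ satisfies $d/2\ge1+\alpha n$.*

Fix a separating monomial $\mathcal I=\prod_i c_{p_iq_i}$, chosen to have $v$ factors of order $m$ if $v<\infty$. Write $\mathcal I_y$ for its value under $\mathcal S_y$. Fix $k_*$ at least as large as the order of each factor, and large enough that each constellation has a nonzero cumulant of order between $4$ and $k_*$. This is possible because neither constellation is Gaussian.

### C. The classifier

Set $P=\lceil L\log^{k_*+2}L\rceil$ and $B=\lceil P^{\alpha-1}\log L\rceil$. Cut the sequence into crops of length $P$ separated by $L-1$ unused samples. Given $y$ and $h$, the crops are i.i.d. Let $Y[f]$, $f\in\mathbb Z_P$, be the unitary DFT of a crop, and write
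$$\sqrt\gamma\,H(f/P)=a_fu_f,\qquad a_f>0,\quad|u_f|=1.$$
Using $\lceil\log^6L\rceil$ crops, estimate the gains by $\hat a_f^2=\max\{\operatorname{avg}|Y[f]|^2-1,\ \gamma\Lambda^{-2}\}$.

For a type $(p,q)$ of order $k$, let $\sigma$ consist of $p$ plus signs followed by $q$ minus signs. Put
$$\Omega_{pq}=\Big\{\mathbf f\in\mathbb Z_P^k:\sum_i\sigma_if_i=0\Big\},\qquad u^{\mathbf f}=\prod_iu_{f_i}^{\sigma_i}.$$
From $k$ crops, with $\omega=e^{2\pi j/k}$, form the array
$$\frac{P^{k/2-1}}{k}\prod_{i=1}^k\Big(\frac1{\hat a_{f_i}}\sum_{t=1}^k\omega^t\,Y_t[f_i]^{\sigma_i}\Big),\qquad\mathbf f\in\Omega_{pq}. \tag{3}$$
A *polyspectrum estimate* $Z$ of type $(p,q)$ is the average of (3) over $B$ groups of crops. It estimates $c_{pq}u^{\mathbf f}$. Every estimate below uses fresh crops, and $Z_i$ denotes one of type $(p_i,q_i)$. The remaining task is to cancel the unknown phases.

**The case $v<\infty$.** Give vertex $i$ exactly $p_i$ outgoing and $q_i$ incoming half-edges. Join them in any way into a directed multigraph $\Gamma$, allowing loops. A *flow* assigns elements of $\mathbb Z_P$ to the edges so that inflow equals outflow at each vertex. A flow $F$ induces a tuple $F_i\in\Omega_{p_iq_i}$ at vertex $i$, and $\prod_iu^{F_i}=1$. We use
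$$T=\operatorname*{avg}_{F}\ \prod_{i=1}^vZ_i(F_i). \tag{4}$$

**The case $v=\infty$.** The moduli of the order-$m$ cumulants now agree under the two labels, since $|c_{pq}|^2=c_{pq}c_{qp}$ is invariant. Choose such a cumulant with $c_{pq}\ne0$ and $p\ge2$. From two estimates $Z,Z'$ of this type, form for each $\delta\in\mathbb Z_P$ the matrix
$$J_\delta(f,g)=|c_{pq}|^{-2}\operatorname*{avg}_{\mathbf e}\ Z(f+\delta,g,\mathbf e)\,\overline{Z'(f,g+\delta,\mathbf e)}. \tag{5}$$
The average runs over the $P^{m-3}$ tuples $\mathbf e$ that put the arguments in $\Omega_{pq}$. Multiply $\ell=\lceil\log P\rceil$ independent copies to obtain
$$R_\delta=P^{1-\ell}J_\delta^{(1)}\cdots J_\delta^{(\ell)}. \tag{6}$$

For $\mathbf f=(\mathbf f^{(i)})_i\in\prod_i\Omega_{p_iq_i}$, list the plus frequencies as $f_1,\dots,f_E$ and the minus frequencies as $f'_1,\dots,f'_E$. Let $\delta_b=f_b-f'_b$ and $t_b=\delta_1+\dots+\delta_b$, so that $t_0=t_E=0$. With $E$ independent copies of (6), put
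$$\Theta(\mathbf f)=\prod_{b=1}^ER^{(b)}_{\delta_b}(f'_b,t_{b-1}),\qquad T=\operatorname*{avg}_{\mathbf f}\ \overline{\Theta(\mathbf f)}\prod_iZ_i(\mathbf f^{(i)}). \tag{7}$$

**Algorithm 1: Classification by a separating invariant**

1. Cut the sequence into crops and estimate the gains.
2. Compute $T$ by (4) if $v<\infty$, and by (7) otherwise.
3. Return the label $y$ that minimizes $|T-\mathcal I_y|$.

## III. Analysis of Sample Complexity

### A. Polynomial-time classification

A random array $Z$ has *noise level* $\tau$ if $\operatorname{Var}\big(\sum_xA(x)Z(x)\big)\le\tau\|A\|_2^2$ for every deterministic array $A$. Let $\beta=\log^{-2}L$.

**Lemma 2.** *With probability $1-o(1)$, $\max_f|\hat a_f/a_f-1|\le C\beta$. For any fixed gain estimates obeying this bound, a polyspectrum estimate of order $4\le k\le k_*$ satisfies*
$$\mathbb EZ(\mathbf f)=c_{pq}u^{\mathbf f}+O(\beta)$$
*uniformly in $\mathbf f$, and has noise level $CP^{k-2}/B$.*

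Individual entries of $Z$ can be very noisy. The next lemma controls averages of their products.

**Lemma 3.** *Let $Z_1,\dots,Z_n$ be independent arrays indexed by finite abelian groups, with noise levels $\tau_i$ and $|\mathbb EZ_i(\cdot)|\le\mu_i$. Let $\varphi_i$ be affine maps from a finite abelian group $\mathcal G$ into these groups. Then, for any $A:\mathcal G\to\mathbb C$,*
$$\operatorname{Var}\Big(\operatorname*{avg}_{x\in\mathcal G}A(x)\prod_iZ_i(\varphi_ix)\Big)\le\operatorname{avg}|A|^2\sum_{\emptyset\ne S\subseteq[n]}\frac{\prod_{i\in S}\tau_i\prod_{i\notin S}\mu_i^2}{n_S},$$
*where $n_S$ is the number of values taken by $(\varphi_ix)_{i\in S}$.*

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 runs in time $L^{O(1)}$ and succeeds whenever $N\ge L^\alpha\log^CL$.*

### B. Classification with unrestricted computation

**Theorem 2.** *Under Assumptions 1 and 2, an exhaustive-search classifier succeeds whenever $N\ge L\log^CL$.*

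It follows that the likelihood-ratio test for any prior on $\mathcal H_L$ has vanishing average error at this sample size.

### C. A matching low-degree lower bound

Let $y$ be uniform, and draw $h$ independently from a prior. Define
$$\operatorname{Corr}_D=\sup_F\frac{\mathbb E[yF(r)]}{\sqrt{\mathbb EF(r)^2}},$$
where $F$ ranges over nonzero real polynomials of degree at most $D$ in the I/Q samples. The coefficients are unrestricted and may depend on the prior.

Our prior distorts the phase and leaves the gain flat. Let $z_0,\dots,z_{M-1}$ be independent and uniform on the unit circle, with $z_M=z_0$. Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. With arguments taken in $(-\pi,\pi]$, define
$$U(\nu)=z_i\exp\!\big(j\,\chi(M\nu-i)\arg(z_{i+1}/z_i)\big),\qquad \frac iM\le\nu<\frac{i+1}M. \tag{8}$$

We first consider a single cyclic block of arbitrary length $P$, unrelated to the crop length above:
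$$Y[f]=X[f]+W[f],\qquad X[f]=\sqrt\gamma\,U(f/P)\,S[f]. \tag{9}$$
Here $S$ is the unitary DFT of $P$ symbols and $W$ is i.i.d. $\mathcal{CN}(0,1)$.

**Lemma 4.** *Under Assumption 1, if $0<\eta\le1$ and $3\le M\le P\le M^{\alpha-\eta}$, then in model (9)*
$$\operatorname{Corr}_D^2\le\sum_{d=4}^D\big(Cd^6M^{-\eta/(m+2)}\big)^d.$$

Truncating (8) to $L$ taps transfers this bound to linear convolution.

**Theorem 3.** *Let Assumption 1 hold and fix $0<\varepsilon\le1$. For all large $L$ there is a prior on $\mathcal H_L$, with $|H(\nu)|=1+o(1)$ uniformly, such that in model (1):*

1. *If $L\le N\le L^{\alpha-\varepsilon}$ and $D\le L^{\varepsilon/(25m)}$, then $\operatorname{Corr}_D\to0$.*
2. *If $N\ge L^\alpha\log^CL$ and $D\ge C\log L$, then $\operatorname{Corr}_D\to1$. Constant degree suffices when $v<\infty$.*

Part 1 persists under independent random carrier phase and frequency offsets. Conditional on the offsets, they rotate each sample, which preserves the degree and the noise law.

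### D. Linear separability of encoder features

**Corollary 1.** *In the setting of Theorem 3, part 1, let $\phi$ be an encoder of any output dimension whose coordinates are real polynomials of degree at most $D$. If $\mathbb E\|\phi(r)\|_2^2\le\rho^2$, then, uniformly over unit vectors $\theta$ and biases $b$,*
$$\mathbb E\big[y(\theta^T\phi(r)+b)\big]=o(\rho).$$

**Proof.** The bias contributes nothing because $\mathbb Ey=0$. Apply Theorem 3 to $F=\pm\theta^T\phi$. ∎

The encoder may be pretrained on any amount of data independent of the test sequence and its channel. The corollary covers dilated CNNs with polynomial activations and average pooling, subject to the degree bound. It does not directly cover ReLU or max pooling.

## IV. Exponents for Specific Constellations

| Pair | $m$ | Separating monomial of order $m$ | $v$ | $\alpha$ |
|---|---|---|---|---|
| QPSK or 8-PSK vs. 16-QAM | 4 | $c_{22}$: $-1$ vs. $-17/25$ | 1 | $1$ |
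| 16-QAM vs. 64-QAM | 4 | $c_{22}$: $-17/25$ vs. $-13/21$ | 1 | $1$ |
| QPSK vs. 8-PSK | 4 | $c_{40}c_{04}$: $1$ vs. $0$ | 2 | $3/2$ |
| Six-point set vs. its mirror image | 4 | $c_{40}c_{13}^2$ | 3 | $5/3$ |
| 8-PSK vs. 16-PSK | 4 | none | $\infty$ | $2$ |
| Gauss–Hermite grids of sides $n$ and $n+1$, $n\ge2$ | $2n$ | $c_{nn}$ | 1 | $n-1$ |

The six-point constellation is uniform on the solutions of $4s^2\in\{3,\,4j,\,-3-4j\}$. Conjugation preserves its order-four invariant monomials with at most two factors. However, $c_{40}c_{13}^2$ is a positive multiple of $872+1152j$, which is not real.

A Gauss–Hermite grid [19] has independent real and imaginary parts, each distributed according to the $n$-point Gaussian quadrature rule. That rule matches the Gaussian moments through order $2n-1$ and misses the next one. Hence $c_{nn}\ne0$ for side $n$, while $c_{nn}=0$ for side $n+1$.

**The four-class problem of [1].** That problem also contains BPSK, which is improper. The proof of Lemma 2 applies unchanged to BPSK and to the types $(2,0)$ and $(0,2)$. By Lemma 3, statistic (4) then estimates $|c_{20}|^2$ consistently from $\tilde O(L)$ samples, which isolates BPSK. The four-class problem is therefore solvable in polynomial time from $\tilde O(L^{3/2})$ samples, with QPSK versus 8-PSK as the low-degree bottleneck.

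For that pair, (4) is an inner product between quartic embeddings of two disjoint parts of one sequence. The optimal exponent is thus attained by a statistic of the same form as the positive-pair score in [1].

## V. Conclusion

For sign-symmetric proper constellations over well-conditioned unknown channels at fixed SNR, nearly linear sample size always suffices statistically. The exponent $m/2-1/v$ is achievable in polynomial time and, when it exceeds one, cannot be improved by low-degree polynomials under our channel prior.

The lower bound is a statement about that prior and does not address i.i.d. Gaussian taps. We also do not treat pairs of improper constellations, multiple antennas, or SNR that varies with $L$.

## Appendix Outline

Section A proves Lemmas 1–3. Sections B and C prove Theorems 1 and 2. Section D proves Lemma 4, and Section E proves Theorem 3.

## Appendix: Proofs of Theoretical Results

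We use standard properties of the joint cumulant $\kappa$. It is multilinear and depends only on the expectations of products of subsets of its arguments. It vanishes if the arguments split into two independent nonempty families. The moment–cumulant formula also gives
$$|\kappa(\xi_1,\dots,\xi_n)|\le n^n\prod_i\|\xi_i\|_\infty. \tag{10}$$

A multigraph with $E$ edges, $n$ vertices and $g$ components has $P^{E-n+g}$ flows over $\mathbb Z_P$, because the values outside a spanning forest can be chosen freely. Connectivity always refers to the underlying undirected graph.

### A. Proofs of supporting lemmas

#### 1) Proof of Lemma 1

Suppose that all invariant monomials agree under the two labels. Let $\zeta$ be uniform on the unit circle and independent of the symbols. Every joint moment of $(\zeta s_1,\zeta s_2,\dots)$ is either zero or a linear combination of invariant monomials. This bounded sequence therefore has the same law under both labels. Its empirical distribution converges almost surely to a rotation of $\mathcal S_y$. Thus $\mathcal S_+$ is a rotation of $\mathcal S_-$, contrary to Assumption 1.

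Every factor of a separating monomial has even order at least $m$, since otherwise the monomial vanishes under both labels. If all $n$ factors have order $m$, then $n\ge v$ and
$$d/2-1=n(m/2-1/n)\ge\alpha n.$$
Otherwise $d\ge mn+2$, so $d/2-1\ge mn/2\ge\alpha n$. ∎

#### 2) Proof of Lemma 2

Write $Y=\sum_ns[n]g_n+W$. The matrix with columns $g_n$ has operator norm at most $\sqrt\gamma\Lambda$. For the $P-L+1$ symbols whose responses lie entirely inside the crop,
$$g_n[f]=P^{-1/2}a_fu_fe^{-2\pi jfn/P}.$$
The other $2L-2$ responses are truncated to an interval of taps. Truncation convolves $H$ with a Dirichlet kernel of $L^1$ norm $O(\log L)$, so these columns satisfy $|g_n[f]|\le CP^{-1/2}\log L$.

*Gains.* It follows that $\mathbb E|Y[f]|^2=1+a_f^2+O(\beta)$ and that $Y[f]$ is uniformly sub-Gaussian. Bernstein's inequality and a union bound over $f$ show that the sampling error is $O(\log^{-5/2}L)$ with probability $1-o(1)$.

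*Mean.* By independence of the crops, the joint cumulant of any $b$ factors in (3) equals $\sum_t\omega^{tb}$ times the corresponding single-crop cumulant. This sum is zero for $0<b<k$ and equals $k$ for $b=k$. Gaussian noise has no cumulants of order above two, so
$$\mathbb EZ(\mathbf f)=\frac{P^{k/2-1}}{\prod_i\hat a_{f_i}}\,c_{pq}\sum_n\prod_ig_n[f_i]^{\sigma_i}=c_{pq}u^{\mathbf f}+O\Big(\beta+\frac{L\log^kL}{P}\Big).$$
The error is $O(\beta)$ by the choice of $P$.

*Variance.* Let $x_n$ enumerate the independent symbols and noise samples of a crop, and put $x^\circ_{n,\sigma}=\sum_t\omega^tx_{t,n}^\sigma$. The linear map from $x$ to $(Y[f]/\hat a_f)_f$ has bounded operator norm. Hence pairing (3) with an array $A$ gives
$$P^{k/2-1}\sum_{n_1,\dots,n_k}A'(n_1,\dots,n_k)\prod_ix^\circ_{n_i,\sigma_i},\qquad\|A'\|_2\le C\|A\|_2.$$
By the same roots-of-unity identity, every nonempty product of fewer than $k$ variables $x^\circ$ has mean zero.

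Group the terms by the set $\{n_1,\dots,n_k\}$. If this set has at least two elements, each term is a product of independent centered factors, one per element. If it is a singleton, subtract the mean. Different groups are now orthogonal. Each contains at most $k^k$ products, all with bounded second moment. The variance is therefore at most $CP^{k-2}\|A\|_2^2$. Averaging $B$ independent copies finishes the proof. ∎

#### 3) Proof of Lemma 3

Write each $Z_i$ as its mean plus a centered array and expand the product. The terms indexed by different sets $S$ of centered factors are orthogonal. By independence, the tensor product of the centered arrays in $S$ has noise level $\prod_{i\in S}\tau_i$.

All fibers of the affine map $(\varphi_i)_{i\in S}$ have the same size. The coefficient at each of its $n_S$ values is therefore $n_S^{-1}$ times the fiber average of $A(x)\prod_{i\notin S}\mathbb EZ_i(\varphi_ix)$. By Jensen's inequality, these coefficients have squared norm at most $n_S^{-1}\operatorname{avg}|A|^2\prod_{i\notin S}\mu_i^2$. Summing over $S$ proves the claim. ∎

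### B. Proof of Theorem 1

Condition on gain estimates satisfying Lemma 2. We show that, uniformly in $y$ and $h$,
$$\mathbb E|T-\mathcal I_y|^2\to0. \tag{11}$$

**The case $v<\infty$.** The phases cancel along every edge, so $\mathbb ET=\mathcal I_y+O(\beta)$.

The graph $\Gamma$ is connected. Otherwise $\mathcal I$ would be a product of shorter invariant monomials, one of which would be separating. All degrees equal the even number $m$, so every nontrivial cut has at least two edges.

Apply Lemma 3 to the group of flows. Fix a nonempty vertex set $S$. Suppose that its complement induces $g$ components and is joined to $S$ by $b$ edges, so that $b\ge2g$. Exactly $(m|S|+b)/2$ edges touch $S$. The flows that vanish on these edges are the flows of the induced complement. Dividing the two flow counts gives
$$n_S=P^{(m|S|+b)/2-|S|+1-g}\ge P^{(m/2-1)|S|+1}.$$
Consequently,
$$\operatorname{Var}T\le\frac CP\sum_{S\ne\emptyset}\Big(\frac{P^{m/2-1}}B\Big)^{|S|}\le\frac CP\sum_{S\ne\emptyset}\Big(\frac{P^{1/v}}{\log L}\Big)^{|S|}\le\frac C{\log L}.$$

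**The case $v=\infty$.** Now $B\ge P^{m/2-1}\log L$. Lemma 2 gives
$$\mathbb EJ_\delta(f,g)=(u_{f+\delta}\bar u_f)\,\overline{(u_{g+\delta}\bar u_g)}+O(\beta).$$

Pair $J_\delta$ with a matrix $A$ and apply Lemma 3 on $\Omega_{pq}$. The two index maps are the identity and a translation, so each $n_S$ equals $P^{m-1}$. The weight is $P^2A(f,g)$, whose mean square is $P^2\|A\|_2^2$. With $\tau=CP^{m-2}/B$, the matrix $J_\delta$ thus has noise level
$$CP^{3-m}(\tau+\tau^2)\le\vartheta P,\qquad\vartheta=C\log^{-2}L.$$

An entry of (6) is an average over paths with fixed endpoints:
$$R_\delta(f_0,f_\ell)=\operatorname*{avg}_{f_1,\dots,f_{\ell-1}}\ \prod_{t=1}^\ell J^{(t)}_\delta(f_{t-1},f_t).$$
The phases in its mean telescope, with error $O(\ell\beta)=o(1)$.

A proper subset $S$ of the path edges touches at least $|S|$ free vertices: direct each edge of $S$ toward one fixed missing edge and take its head. Thus $n_S\ge P^{|S|}$, while the full set has $n_S=P^{\ell-1}$. Lemma 3 bounds the variance by
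$$(1+C\beta)^{2\ell}\big((1+\vartheta)^\ell-1+P\vartheta^\ell\big)=o(1).$$
Hence $R_\delta(f,g)$ estimates $u_{f+\delta}\bar u_fu_g\bar u_{g+\delta}$ with mean squared error $o(1)$, uniformly in $\delta,f,g$.

The $b$th factor of $\Theta(\mathbf f)$ therefore estimates $u_{f_b}\bar u_{f'_b}u_{t_{b-1}}\bar u_{t_b}$. The factors are independent, their number is fixed, and $t_0=t_E$. It follows that
$$\sup_{\mathbf f}\mathbb E\Big|\Theta(\mathbf f)-\prod_iu^{\mathbf f^{(i)}}\Big|^2\to0.$$
In particular, $\mathbb E[T\mid\Theta]\to\mathcal I_y$ in mean square.

Finally, apply Lemma 3 conditionally on $\Theta$. With $k_i=p_i+q_i$, we have $n_S=\prod_{i\in S}P^{k_i-1}$ and $\tau_i=CP^{k_i-2}/B$. Thus $\operatorname{Var}(T\mid\Theta)\le C\operatorname{avg}|\Theta|^2/(PB)$, which proves (11).

Since $\mathcal I_+\ne\mathcal I_-$, the classifier succeeds. It uses $O(B\log L+\log^6L)$ crops, hence $\tilde O(L^\alpha)$ samples. All averages in (4), (5) and (7) have polynomially many terms, and (6) takes $O(\log L)$ matrix multiplications for each $\delta$. ∎

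### C. Proof of Theorem 2

Estimate the gains as before and take $B'=\lceil\log L\rceil$ fresh crops. Fix a large integer $K$. For each vector $x\in\mathbb C^P$ of $K$th roots of unity, filter the crops by taking the inverse unitary DFT of $\bar x_fY[f]/\hat a_f$. For a fixed smooth, compactly supported $\psi:\mathbb C\to\mathbb R$, let $\Psi(x)$ be the average of $\psi$ over the $B'P$ output samples.

*Reduction to cyclic convolution.* Replace each crop by the cyclic convolution of its $P$ current symbols, keeping the same noise, and replace $\hat a$ by $a$. The first change affects only $L-1$ samples per crop, with expected squared norm $O(L)$. The second changes every filter by $O(\beta)$ in operator norm. Since $\psi$ is Lipschitz, $\Psi(x)$ changes by $o(1)$ in probability, uniformly in $x$.

After these changes, each output sample has the law of
$$t_x=\sum_n\lambda_ns[n]+w',\qquad \lambda_n=\frac1P\sum_f\bar x_fu_fe^{2\pi jfn/P}.$$
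Here $\|\lambda\|_2=1$, and $w'$ is an independent Gaussian of bounded variance.

*Uniform concentration.* We use two standard facts [20, Theorems 2.1.12 and 2.1.13]. A 1-Lipschitz function of independent standard Gaussians deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2}$. The same holds for a convex 1-Lipschitz function of independent bounded complex variables.

Adding a large multiple of $\sqrt{1+|z|^2}$ shows that $\psi$ is a difference of two convex Lipschitz functions. For each, the sample average is convex and $O((B'P)^{-1/2})$-Lipschitz in the symbols and noise. Apply the first fact conditionally on the symbols, and the second to the conditional mean. For fixed $\rho>0$,
$$\Pr\Big(\max_x|\Psi(x)-\mathbb E\psi(t_x)|>\rho\Big)\le CK^Pe^{-c_\psi\rho^2B'P}\to0.$$

The variables $t_x$ are uniformly sub-Gaussian. Taking finitely many $\psi$ that are smooth cutoffs of the real and imaginary parts of $z^p\bar z^q$, we can estimate all their moments of order at most $k_*$ to any fixed accuracy. We therefore obtain, with probability $1-o(1)$ and simultaneously for all $x$, cumulant estimates satisfying
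$$\Big|\hat c_{pq}(x)-c_{pq}\sum_n\lambda_n^p\bar\lambda_n^q\Big|\le\rho,\qquad4\le p+q\le k_*.$$

*Decision.* Choose $x$ to maximize $\sum_{p,q}|\hat c_{pq}(x)|$. We have $|\sum_n\lambda_n^p\bar\lambda_n^q|\le\|\lambda\|_\infty^2$, and some $c_{pq}$ in this range is nonzero. Rounding $u$ gives a candidate whose $\lambda$ is within $O(1/K)$ of a coordinate vector. The maximizer must therefore satisfy $\|\lambda\|_\infty\ge1-O(\rho+1/K)$.

If $\zeta$ is the phase of its largest tap, then $\hat c_{pq}=\zeta^{p-q}c_{pq}+O(\rho+1/K)$. Evaluating $\mathcal I$ at these estimates cancels $\zeta$. For small fixed $\rho$ and large fixed $K$, this identifies $y$. The procedure uses $\tilde O(L)$ samples. ∎

### D. Proof of Lemma 4

**Step 1: Expansion in cumulants.** Schramm and Wein [10, Theorem 2.2 and Section 2.5] prove the following. If a real random vector $x$ is observed in independent standard Gaussian noise, and $y$ is a centered function of $x$, then
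$$\operatorname{Corr}_D^2\le\sum_{d=1}^D\frac1{d!}\sum_{i_1,\dots,i_d}\kappa(y,x_{i_1},\dots,x_{i_d})^2.$$
The requirement that $y$ be a function of $x$ can be dropped: append a coordinate $ty$ to $x$ and let $t\to0$.

The map from $(\sqrt2\operatorname{Re}X,\sqrt2\operatorname{Im}X)$ to $(X,\bar X)$ is unitary. Multilinearity therefore gives
$$\operatorname{Corr}_D^2\le\sum_{d=1}^D\frac1{d!}\sum_{\sigma\in\{\pm\}^d}\sum_{\mathbf f\in\mathbb Z_P^d}\big|\kappa(y,X[f_1]^{\sigma_1},\dots,X[f_d]^{\sigma_d})\big|^2. \tag{12}$$

Call the indices $1,\dots,d$ *legs*. A set $V$ of legs is *balanced* if $\sum_{i\in V}\sigma_if_i=0$. If it has $p$ plus legs and $q$ minus legs, put
$$\xi_V=c_{pq}(\mathcal S_y)\prod_{i\in V}U(f_i/P)^{\sigma_i}.$$
Given $(y,U)$, the joint cumulant of the variables indexed by $V$ equals $\gamma^{|V|/2}P^{1-|V|/2}\xi_V$ if $V$ is balanced, and zero otherwise.

The law of total cumulance [12] expresses a joint cumulant as the sum, over partitions of its arguments, of the joint cumulant of the conditional cumulants of the parts. Since $y$ is conditionally constant, it must form its own part. The cumulant in (12) thus equals
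$$\sum_\pi\gamma^{d/2}P^{|\pi|-d/2}\,\kappa\big(y,(\xi_V)_{V\in\pi}\big), \tag{13}$$
where $\pi$ ranges over partitions of the legs into balanced parts.

For a balanced part of size two, $\xi_V$ is constant, because $|U|=1$, $c_{11}=1$ and $c_{20}=0$. Hence every part in a nonzero term has even size at least $m$. There are at most $d!$ partitions, so applying Cauchy–Schwarz to (13) cancels the factor $1/d!$ in (12). It remains to sum the squared moduli of the individual terms.

**Step 2: Structure of a nonzero term.** Let $Q=2P/M$. Two legs are *near* if their frequencies are at circular distance less than $Q$. A *bundle* is a connected class of legs under this relation. A *cluster* is a connected class when legs in the same part are also joined. By (8), the values of $U$ on different bundles depend on disjoint sets of the variables $z_i$.

*(a) Every bundle has equally many plus and minus legs.* Multiply the variables $z_i$ used by one bundle by a unit complex number $\zeta$. This preserves the joint law. It also multiplies the cumulant by $\zeta$ raised to the net sign of the bundle. The net sign must therefore be zero.

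*(b) Every cluster contains a set of parts whose cumulant types form a separating monomial.* Suppose that some cluster does not. For any set $\mathcal V$ of its parts, $\mathbb E[\prod_{V\in\mathcal V}\xi_V\mid y]$ is a cumulant monomial times a moment of $U$. If the monomial is not invariant, that moment vanishes by rotation invariance. If it is invariant, it does not depend on $y$.

Different clusters are independent given $y$. Thus the expectation of every subset product of $y$ and the $\xi_V$ factors between this cluster and the remaining arguments. The cumulant is unchanged if the cluster is replaced by an independent copy, and so it vanishes. This proves (b).

Consider a nonzero term with $n$ parts and $t$ clusters. Apply Lemma 1 to one separating monomial in each cluster, and use $|V|/2\ge m/2\ge\alpha$ for all other parts. This gives
$$\Delta:=d/2-t-\alpha n\ge0.$$
Since $t\le n$ and $2\alpha\le m$, we also have $d\le(m+2)(n+\Delta)$. Therefore
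$$P^nM^{t-d/2}\le M^{-\eta n-\Delta}\le M^{-\eta d/(m+2)}. \tag{14}$$

**Step 3: Counting frequencies.** Fix $\sigma$ and $\pi$. For each nonzero term, use (a) to match plus legs with minus legs within bundles. The matching defines a directed multigraph on the $n$ parts, with $d/2$ edges and some number $g$ of components.

Each cluster is a union of components. We can therefore choose $g-t$ near pairs of legs that form a forest on the components and span each cluster. We count the frequency tuples compatible with a fixed matching and a fixed forest.

Call the plus frequency minus the minus frequency on an edge its *offset*. An offset has at most $3dQ$ possible values. Summing the balance equations over a component shows that its offsets add to zero. There are thus at most $(3dQ)^{d/2-g}$ choices of offsets.

Given the offsets, the solutions of the balance equations, if there are any, form a coset of the flow group. It has $P^{d/2-n+g}$ elements. For a uniformly random element, the components are independent. Every edge lies on a cycle, because all degrees are even. Adding a constant flow around that cycle shows that each leg's frequency is uniform on $\mathbb Z_P$.

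Removing leaves of the forest one at a time now shows that all its nearness constraints hold with probability at most $(3Q/P)^{g-t}$. The number of compatible tuples is at most
$$(3dQ)^{d/2-g}\,P^{d/2-n+g}\,(3Q/P)^{g-t}\le(6d)^{d/2}P^{d-n}M^{t-d/2}.$$
Multiplying by the squared prefactor $\gamma^dP^{2n-d}$ in (13) and using (14), we obtain at most
$$\gamma^d(6d)^{d/2}M^{-\eta d/(m+2)}. \tag{15}$$

**Step 4: Summation.** There are at most $2^d$ sign patterns, $d^d$ partitions and $d^{d/2}$ matchings. A forest has fewer than $n\le d/4$ pairs, so there are at most $(d^2)^{d/4}=d^{d/2}$ forests.

By (10), $\prod_V\|\xi_V\|_\infty\le(Cd)^d$. Since $n+1\le d/2$, a second application of (10) gives $|\kappa(y,(\xi_V))|^2\le C^dd^{3d}$.

The product of these factors with (15) is at most $(Cd^6M^{-\eta/(m+2)})^d$. Summing over $d$ proves the lemma. ∎

### E. Proof of Theorem 3

**The prior.** Take $M=\lceil L^{1-\varepsilon/(4\alpha)}\rceil$ and expand (8) as $U(\nu)=\sum_{l\in\mathbb Z}U_le^{-2\pi jl\nu}$. The function $U$ is smooth and periodic, with $\|U^{(b)}\|_\infty\le C_bM^b$ for every $b$. Hence $|U_l|\le C_b(M/|l|)^b$.

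Set $h_l=U_{l-\lfloor L/2\rfloor}$ for $0\le l<L$. For a sufficiently large fixed $b$ and all large $L$, the omitted coefficients have absolute sum at most $L^{-2\alpha}$. Thus $\big||H(\nu)|-1\big|\le L^{-2\alpha}$, and $h\in\mathcal H_L$.

**Part 1.** Put $P=N+L$ and $\eta=\varepsilon/2$. For large $L$,
$$M\le P\le2L^{\alpha-\varepsilon}\le M^{\alpha-\eta}.$$
Since $M\ge L^{3/4}$ and $m+2\le3m/2$,
$$D^6M^{-\eta/(m+2)}\le L^{6\varepsilon/(25m)-\varepsilon/(4m)}\to0.$$
Lemma 4 gives vanishing correlation in the cyclic model.

The sequence (1) involves $N+L-1<P$ consecutive symbols. Identify them with distinct symbols of the cyclic block. Let $r'$ consist of the corresponding $N$ time-domain samples of (9), delayed by $\lfloor L/2\rfloor$, with the same noise as $r$. Then $r=r'+e$, where $e$ is independent of the noise and
$$\|e\|_2\le C\sqrt N\,L^{-2\alpha}\le C/L.$$

Condition on the label, symbols and channel. On polynomials of degree at most $D$, differentiation in a unit direction has operator norm at most $\sqrt{2D}$ in $L^2$ of the noise, as the Hermite expansion shows. Applying Taylor's formula and then averaging over the conditioning gives
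$$\|F(r)-F(r')\|_{L^2}\le\big(\exp(C\sqrt D/L)-1\big)\|F(r')\|_{L^2}=o(1)\,\|F(r')\|_{L^2}.$$
Since $F(r')$ is a polynomial of degree at most $D$ in the cyclic observations, $\operatorname{Corr}_D\to0$ in model (1).

**Part 2.** Under this prior, the deterministic choice $\hat a_f=\sqrt\gamma$ satisfies the gain bound in Lemma 2. With this choice, $T$ is a polynomial in the I/Q samples. Its degree is at most $mv$ if $v<\infty$, and $O(\log L)$ otherwise. By (11), the real polynomial
$$\operatorname{Re}\frac{2T-\mathcal I_+-\mathcal I_-}{\mathcal I_+-\mathcal I_-}$$
converges to $y$ in mean square. Hence $\operatorname{Corr}_D\to1$. ∎
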